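# A fourth-root approximation threshold for robust lot-sizing with stationary data and discrete-scenario lead times

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Uncertain lead time; Minmax; Discrete scenarios; Hardness of approximation

## Abstract

We study the minmax robust uncapacitated lot-sizing problem (RULS) of Hnaien and Afsar (2017), without lost sales, when the demand and all costs are constant. Let $T$ be the horizon, $K$ the number of lead-time scenarios and $\Delta$ the largest lead time. Orders may cross, and $K$ is part of the input. We prove that, for every $\varepsilon>0$, this problem is NP-hard to approximate within $T^{1/4-\varepsilon}$, even with $K,\Delta\le T$ and integer data bounded by $T$. We also give a randomized polynomial-time algorithm with ratio $O(\min\{K,\Delta\}^{1/4}\log^{3/2}(KT))$. Unless NP = RP, the best approximation exponent is therefore exactly $1/4$, whether it is measured in $T$, in $K$ or in $\Delta$, when logarithmic factors are ignored. The lower bound also holds with a constant capacity or a constant lost-sales penalty.

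## 1. Introduction

Single-item lot sizing balances setup costs against holding costs. With constant data, the balance is given by the economic order quantity (EOQ) of Harris (1913). With time-varying data, it is found in polynomial time by the algorithm of Wagner and Whitin (1958). Capacities make the problem NP-hard (Florian et al., 1980), but it still has a fully polynomial approximation scheme (van Hoesel and Wagelmans, 2001).

Less is known when lead times are uncertain. Thorsen and Yao (2017) and Thevenin et al. (2022) develop solution methods for budgeted uncertainty. Guillaume et al. (2026) give algorithms for a budgeted model without order crossover, and show that crossover makes their optimistic criteria inapproximable. Hnaien and Afsar (2017) introduce RULS, in which one plan must meet the demand under each of finitely many lead-time scenarios. Their Theorem 1 states that RULS is NP-hard with two scenarios. We do not rely on it, since its proof asks whether a plan of cost zero exists, which is a linear feasibility question. We know of no published approximation bound for RULS.

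In this paper we ask how far such a hardness statement can be strengthened in the EOQ setting, where all the difficulty has to come from the lead times. There are two contributions. First, we prove NP-hardness of approximation within $T^{1/4-\varepsilon}$, using at most $T$ scenarios (Theorem 1). Second, we give a randomized algorithm with the same exponent, even in terms of $\min\{K,\Delta\}$ (Theorem 2). Its ratio is polylogarithmic when the number of scenarios or the lead times are bounded.

The exponent has a simple interpretation. Suppose a plan is rounded to lots that are $\kappa$ times smaller than the EOQ. The setup cost grows by a factor $\kappa$. The rounding errors call for a safety stock of about $\sqrt{\min\{K,\Delta\}}$ lots, so the holding cost grows by a factor $\sqrt{\min\{K,\Delta\}}/\kappa$. The two factors meet at the fourth root.

The closest lower bounds concern sparse solutions of linear systems. Amaldi and Kann (1998) and Foster et al. (2015) obtain almost-polynomial factors under quasi-polynomial-time assumptions. Polynomial factors for code and lattice problems were obtained recently by direct reductions from 3SAT (OpenAI, 2026; Hair and Sahai, 2026). Gao (2026) presents Song's near-linear factor for the nearest codeword problem. We borrow from this line of work the use of tables indexed by polynomial evaluations. Inventory can absorb errors, however, so we need a gap that survives violated equations, and we prove one here.

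Several other ideas are borrowed. Creating gaps with expanding graphs goes back to Umans (1999), and amplifying them by composition appears in Alekhnovich et al. (2001). Our use of Hadamard matrices follows Charikar et al. (2011). The algorithm combines Maurey's sampling idea (Pisier, 1981), perspective cuts (Frangioni and Gentile, 2006) and the dyadic treatment of permutations in discrepancy theory (Spencer et al., 2001).

## 2. Mathematical formulation of the stationary RULS problem

### 2.1. The aggregate formulation

**Parameters:**

| Symbol | Meaning |
|---|---|
| $T\ge2$ | number of periods |
| $\Omega$ | set of $K$ scenarios |
| $L_i^\omega\in\{0,\dots,T\}$ | lead time of the order of period $i$ in scenario $\omega$ |
| $\Delta$ | $\max\{1,\max_{i,\omega}L_i^\omega\}$ |
| $s,c\ge0$ | setup cost and unit production cost |
| $d,h>0$ | demand per period and unit holding cost |

We choose the units of product and money so that $d=h=1$. Let $A_t^\omega=\{i:i+L_i^\omega\le t\}$ be the set of orders received by period $t$. For a vector $z$ and a set $A$, write $z(A)=\sum_{i\in A}z_i$.

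**Variables:** $Z_i$ is the quantity ordered in period $i$, and $I_t^\omega$ is the inventory at the end of period $t$ in scenario $\omega$.

After the delivery and setup variables are eliminated, the model of Hnaien and Afsar (2017) with no initial stock reads

$$\min\quad s\,|\{i:Z_i>0\}|+c\sum_{i=1}^T Z_i+\max_{\omega\in\Omega}\sum_{t=1}^T I_t^\omega \tag{1}$$

$$I_t^\omega=Z(A_t^\omega)-t\ge0\quad\forall t,\omega,\qquad Z\ge0. \tag{2}$$

The model is feasible exactly when $L_1^\omega=0$ for all $\omega$, which we assume. Its optimal value is denoted by OPT. Let $\ell_i^\omega$ be the number of periods $t\le T$ with $i\in A_t^\omega$. The holding cost in scenario $\omega$ then equals $\sum_i\ell_i^\omega Z_i-T(T+1)/2$.

### 2.2. A property of feasible plans

An order may be needed in one scenario and useless in another. The next lemma separates the useful quantities from the rest.

**Lemma 1.** *Let $Z$ be a feasible plan with worst-case holding cost $H$. For each $\omega$ there is a vector $0\le U\le Z$ such that*

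$$U(A_t^\omega)\ge t\quad\forall t,\qquad \sum_iU_i^2\le2H+T,\qquad\sum_i\ell_i^\omega(Z_i-U_i)\le H.$$

*Moreover, $\mathrm{OPT}\ge\frac T2\min\{s,\sqrt s\}$.*

**Proof.** Let $U$ consist of the first $T$ units received in scenario $\omega$, with ties broken arbitrarily. Its inventories $I'_t=U(A_t^\omega)-t$ are nonnegative, and $I'_0=I'_T=0$. Also
$$\sum_tI'_t+\sum_i\ell_i^\omega(Z_i-U_i)\le H.$$
Let $x_t$ be the part of $U$ received in period $t$. From $I'_t+1=I'_{t-1}+x_t$ we get $(I'_t+1)^2\ge(I'_{t-1})^2+x_t^2$. Summing over $t$ gives $\sum_iU_i^2\le\sum_tx_t^2\le2H+T$.

If $Z$ has $n$ setups, Cauchy–Schwarz gives $T^2\le n(2H+T)$. Hence
$$sn+H\ge sn+\frac{T^2}{2n}-\frac T2\ge T\left(\sqrt{2s}-\tfrac12\right),$$
which is at least $T\sqrt s/2$ for $s\ge1$. For $s<1$, use $sn+H\ge s(n+H)\ge sT/2$. ∎

## 3. The complexity of the stationary RULS problem

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/4)$, it is NP-hard to approximate (1)–(2) within $T^{1/4-\varepsilon}$. This holds even when $c=0$, $s$ is an integer at most $T$, $K\le T$, and every order arrives within the horizon in every scenario.*

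We first reduce 3SAT to an auxiliary problem (Sections 3.1–3.3). We then express that problem through lead times (Section 3.4).

### 3.1. An auxiliary problem on tables

A *table system* consists of disjoint finite sets, called *tables*, and of *links* between them. The elements of the tables are *cells*. One table consists of a single cell $o$, the *root*.

A link $e$ joins two distinct tables $X,X'$ and labels their cells by maps $\pi$ on $X$ and $\pi'$ on $X'$. A *selection* picks one cell from each table so that, for every link, the two picked cells have the same label.

For nonnegative weights $z$ on the cells, define
$$\delta_{e,r}(z)=z(\pi^{-1}(r))-z(\pi'^{-1}(r))$$
for each link $e$ and label $r$. The *violation* of $e$ is $\sum_r|\delta_{e,r}(z)|$. The sum of the violations of all links is $\operatorname{viol}(z)$.

**Proposition 1.** *Fix $\eta>0$. From a 3-CNF formula with $n$ clauses, one can compute in polynomial time a power of two $Q\ge n$ and a table system with at most $Q^\eta$ tables, $Q^\eta$ links and $Q^{1+\eta}$ cells, such that:*

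1. *If the formula is satisfiable, there is a selection.*
2. *Otherwise, every $z\ge0$ with fewer than $Q$ nonzero entries has $\operatorname{viol}(z)\ge z(o)$.*

### 3.2. The basic system

**Encoding the formula.** Take one coordinate for each pair of consecutive occurrences of a variable, and pad to $3n$ coordinates. A satisfying assignment of clause $i$ defines a vector of $\mathbb F_2^{3n}$: in each coordinate, add up the values of those occurrences of the pair that lie in clause $i$. Let $C_i$ be the set of these vectors, so $1\le|C_i|\le7$. Assignments of the clauses agree with each other exactly when their vectors sum to zero. Thus the formula is satisfiable if and only if
$$0\in C_1+\dots+C_n.$$

**Two families of maps.** Fix an integer $m\ge2$. Let $b$ be the least power of two with $b\ge12mn^2$, and put
$$B=b^m,\qquad D=bB,\qquad k=B^m,\qquad P=b^2k^2.$$
View $x\in\mathbb F_2^{3n}$ as a polynomial of degree less than $3n$. Let $E$ be an irreducible polynomial of degree $3n$ over $\mathbb F_D$, which can be found in deterministic polynomial time (Shoup, 1990). For $p\in\mathbb F_P$ and $g\in\mathbb F_D$, define
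$$\varphi_p(x)=x(p),\qquad \psi_g(x)=\big((x^{B^j}\bmod E)(g)\big)_{j=0}^{m-1}\in\mathbb F_D^m.$$
Both maps are additive, because the fields have characteristic two and $B$ is a power of two.

Guruswami et al. (2009, Theorem 3.3) prove that, for every set $S$ of at most $B^m$ polynomials of degree less than $3n$ over $\mathbb F_D$, the number of distinct pairs $(g,\psi_g(x))$ with $x\in S$ is at least $(D-(3n-1)(B-1)m)|S|$. With our parameters,
$$|\{(g,\psi_g(x)):g\in\mathbb F_D,\ x\in S\}|\ge\left(1-\tfrac1{4n}\right)D|S|\qquad\text{if }|S|\le k. \tag{3}$$

**Tables.** Besides the root, we take the following tables for $1\le i\le n$, $p\in\mathbb F_P$ and $g\in\mathbb F_D$:

- $\Phi_{i,p}$ is a copy of $\mathbb F_P$.
- $\Psi_{i,g}$ is a copy of $\mathbb F_D^m$. Its cells are called *ports*, and $\Pi$ is the set of all ports.
- $X_{i,p,g}$ is a copy of $\mathbb F_P\times\mathbb F_D^m\times C_i$. Its cell $(u,v,a)$ has *head* $(u,v)$ and *tail* $(u-\varphi_p(a),v-\psi_g(a))$.

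Let $X_{0,p,g}$ and $X_{n+1,p,g}$ both denote $\{o\}$, and give $o$ head and tail $(0,0)$.

**Links.** There are four kinds:

- (a) $X_{i,p,g}$, labelled by heads, is linked to $X_{i+1,p,g}$, labelled by tails, for $0\le i\le n$.
- (b) $X_{i,p,g}$ is linked to $\Phi_{i,p}$, both labelled by $u$, for $1\le i\le n$.
- (c) $X_{i,p,g}$ is linked to $\Psi_{i,g}$, both labelled by $v$, for $1\le i\le n$.
- (d) $\Phi_{i,p}$ is linked to $\{o\}$, with the same label on all cells.

Suppose $a_1+\dots+a_n=0$ with $a_i\in C_i$, and put $x_i=a_1+\dots+a_i$. Then $o$ and the cells $\varphi_p(x_i)$, $\psi_g(x_i)$ and $(\varphi_p(x_i),\psi_g(x_i),a_i)$ form a selection.

**Lemma 2.** *Suppose the formula is unsatisfiable. For every $z\ge0$ and every set $\mathcal A$ of fewer than $k$ ports,*
$$z(o)\le\operatorname{viol}(z)+z(\Pi\setminus\mathcal A).$$

**Proof.** We follow the partial sums that are well represented in $\mathcal A$. Put $S_0=\{0\}$ and $S'_i=S_{i-1}+C_i$. Say that $x\in S'_i$ is *listed at $g$* if the cell $\psi_g(x)$ of $\Psi_{i,g}$ belongs to $\mathcal A$. Let $S_i$ consist of the elements of $S'_i$ that are listed at $D/(2n)$ or more values of $g$.

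We claim that $|S_i|<k$. Otherwise take $k$ elements of $S_i$. By (3), they map to at least $(1-\frac1{4n})Dk$ ports of the tables $\Psi_{i,g}$. At most $(1-\frac1{2n})Dk$ of these ports lie outside $\mathcal A$. So $|\mathcal A|\ge Dk/(4n)\ge k$, a contradiction.

Each set $S'_i\cup\{0\}$ therefore has at most $8k$ elements. Two distinct polynomials agree at fewer than $3n$ points, and $n\cdot32k^2\cdot3n<P$. Hence we can fix one $p$ such that $\varphi_p$ is injective on each of these $n$ sets.

For a set $S$, put $[S]_g=\{(\varphi_p(x),\psi_g(x)):x\in S\}$. Let $\beta_{i,g}$ be the weight of the cells of $X_{i,p,g}$ whose head is outside $[S_i]_g$. Then $\beta_{0,g}=0$. For $i\ge1$, these cells fall into three groups.

1. The head is outside $[S'_i]_g$. By additivity, the tail is outside $[S_{i-1}]_g$. This group weighs at most $\beta_{i-1,g}$ plus the violation of the link (a) between steps $i-1$ and $i$.
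2. The head comes from some $x\in S'_i\setminus S_i$ that is not listed at $g$. This group weighs at most $z(\Psi_{i,g}\setminus\mathcal A)$ plus the violation of link (c).
3. The head comes from some $x\in S'_i\setminus S_i$ that is listed at $g$. This group weighs at most the total weight of the corresponding cells $\varphi_p(x)$ of $\Phi_{i,p}$, plus the violation of link (b).

In the third group, each $x$ occurs for fewer than $D/(2n)$ values of $g$, and distinct $x$ give distinct cells of $\Phi_{i,p}$. Summed over $g$, these cells contribute at most $\frac D{2n}z(\Phi_{i,p})$. In turn, $z(\Phi_{i,p})$ is at most $z(o)$ plus the violation of link (d).

Since the formula is unsatisfiable, $0\notin S_n$. By injectivity, $(0,0)\notin[S_n]_g$. Hence $z(o)$ is at most $\beta_{n,g}$ plus the violation of the last link (a).

Now sum these bounds over $i$ and $g$. Each link is used at most once, with coefficient $1$ or $D/(2n)$, and both are at most $D/2$. We obtain
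$$Dz(o)\le\tfrac D2z(o)+\tfrac D2\operatorname{viol}(z)+z(\Pi\setminus\mathcal A).$$
The lemma follows because $D\ge2$. ∎

### 3.3. Composition of basic systems

**Proof of Proposition 1.** Put $l=m^2$ and $Q=k^l=b^{m^4}$. For every word $w$ over $\Pi$ of length less than $l$, take a copy $\mathcal S_w$ of the basic system. Whenever $w=w'x$ with $x\in\Pi$, identify the root of $\mathcal S_w$ with the port $x$ of $\mathcal S_{w'}$. The root of the whole system is that of the copy indexed by the empty word.

The *type* of a word is the sequence of tables $\Psi_{i,g}$ that contain its letters. For each type and each basic table, merge the copies of that table over all words of that type. This agrees with the identifications, because the roots of a nonempty type form exactly one merged port table of the preceding level.

Merge the links in the same way, replacing the label $r$ in $\mathcal S_w$ by $(w,r)$. Then
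$$\operatorname{viol}(z)=\sum_w\operatorname{viol}(z|_{\mathcal S_w}). \tag{4}$$

The basic system has $b^{O(m^2)}$ cells, tables and links, with an absolute constant in the exponent. It has $nD\le b^{m+2}$ port tables and $nD^{m+1}\le b^{m^2+2m+2}$ ports. The composed system therefore has $b^{O(m^3)}=Q^{O(1/m)}$ tables and links, and $b^{m^4+O(m^3)}=Q^{1+O(1/m)}$ cells. A large constant $m$ gives the stated sizes and a polynomial running time.

1. Suppose the formula is satisfiable, and fix a selection of the basic system. Each type contains exactly one word made of selected ports. Using the basic selection in the copies indexed by these words gives a selection of the composed system.

2. Suppose the formula is unsatisfiable and $z$ has fewer than $k^l$ nonzero entries. For a nonempty word $w=w'x$ of length at most $l$, let $\zeta(w)$ be the weight of the port $x$ of $\mathcal S_{w'}$. For the empty word, let $\zeta=z(o)$.

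   Call a word of length $j$ *heavy* if it has at least $k^{l-j}$ extensions of length $l$ with $\zeta>0$, and *light* otherwise. The empty word is light, and light words of length $l$ have $\zeta=0$. A shorter light word $w$ has fewer than $k$ heavy children $wx$. Lemma 2, applied to $\mathcal S_w$ with these children as $\mathcal A$, gives
   $$\zeta(w)\le\operatorname{viol}(z|_{\mathcal S_w})+\sum_{x:\ wx\text{ light}}\zeta(wx).$$
   Iterating from the empty word and using (4), we get $z(o)\le\operatorname{viol}(z)$. ∎

### 3.4. The transformation to lot-sizing

**Proof of Theorem 1.** Apply Proposition 1 with a small $\eta>0$. By repeating clauses, we may assume that $Q$ exceeds any given constant. Let the system have $\nu\ge4$ tables, $\lambda$ links and $N$ cells. Let $N'$ be the least power of two with $N'\ge N$, and number the labels of each link within $\{1,\dots,N'\}$. Set
$$M=Q^3,\qquad J=M\nu,\qquad\tau=\lambda N',\qquad T=2J\tau,\qquad s=\tau^2,\qquad c=0.$$
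Then $\tau\le2Q^{1+2\eta}$, $T\le4Q^{4+3\eta}$ and $s\le T$.

**Orders.** Take $M$ disjoint copies of the system, which have $J$ tables in all. Divide the horizon into $2J$ *slots* of $\tau$ periods.

- The first period of each of the first $J$ slots has lead time zero in all scenarios.
- The first half of the horizon has $J(\tau-1)\ge MN$ other periods. Assign a different one to each cell of each copy, and identify the cell with the order of that period.
- Every remaining order arrives in period $T$ in all scenarios.

A scenario is now specified by an ordered partition of the cells into $J$ parts, possibly empty. The $j$-th part arrives in the first period of slot $J+j$.

**Scenarios.** A *test* takes $2q$ of the $J$ tables, where $1\le q\le M$, and partitions their cells into parts $E_1,\dots,E_q,F_1,\dots,F_q$. It produces the two scenarios
$$(E_1,\dots,E_q,\ \text{other tables},\ F_1,\dots,F_q),$$
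$$(F_1,\dots,F_q,\ \text{other tables},\ E_1,\dots,E_q).$$
Each of the other tables forms one part, in the same position in both scenarios.

The tests come from Sylvester's Hadamard matrices. These have entries $\pm1$, orthogonal rows and a constant first row.

- *Root tests.* For each nonconstant row of the matrix of order $M$, take the $M$ root tables. The $M/2$ roots with sign $+1$ are the parts $E_j$, and the others are the parts $F_j$.
- *Link tests.* Take a link $e=(X,X',\pi,\pi')$ and a row $\sigma$ of the matrix of order $MN'$, with columns indexed by pairs (copy $j$, label $r$). In copy $j$, put
$$E_j=\{x\in X:\sigma(j,\pi(x))=1\}\cup\{x'\in X':\sigma(j,\pi'(x'))=-1\},$$
and let $F_j$ be the rest of $X\cup X'$.

This gives $K\le2M+2\lambda MN'\le T$ scenarios. The construction takes polynomial time.

**1. The formula is satisfiable.** Order $\tau$ units at the start of each of the first $J$ slots, and $\tau$ units at each selected cell of each copy. Every part of every scenario contains exactly one selected cell. In a link test, this holds because the selected cells of $X$ and $X'$ have the same label and so lie on opposite sides.

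Every slot thus receives exactly $\tau$ units in its first period, and
$$\mathrm{OPT}\le2J\left(s+\tfrac{\tau(\tau-1)}2\right)\le\tfrac32T\tau. \tag{5}$$

**2. The formula is unsatisfiable.** Put $\gamma=Q^{1-3\eta}$, and suppose that a feasible plan $Z$ costs at most $\gamma T\tau$. Let $z_j$ be its restriction to copy $j$, and let $\rho_j=z_j(o)$.

*Every test is nearly balanced.* The other tables of a test occupy $J-2q\ge J/2$ slots, hence at least $T/4$ periods. Throughout these periods, the inventories of the two scenarios differ by the same amount $\sum_j(Z(E_j)-Z(F_j))$. Both inventories are nonnegative, so one scenario holds at least the absolute value of this amount throughout. Therefore
$$\Big|\sum_j\big(Z(E_j)-Z(F_j)\big)\Big|\le4\gamma\tau.$$
In a link test, the sum equals $\sum_{j,r}\sigma(j,r)\delta_{e,r}(z_j)$. In a root test, it is the signed sum of the $\rho_j$. Let $\bar\rho$ be the mean of the $\rho_j$. Parseval's identity gives
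$$\sum_{j,r}\delta_{e,r}(z_j)^2\le16\gamma^2\tau^2\quad\forall e,\qquad\sum_j(\rho_j-\bar\rho)^2\le16\gamma^2\tau^2. \tag{6}$$

*Most roots carry a large order.* Suppose $\bar\rho<\tau/2$. Take any root test, and its scenario in which the lighter half of the roots comes first. During the corresponding $M\tau/2$ periods, less than $M\tau/4$ units arrive. Feasibility then forces an inventory of at least $M\tau/8$ in each of the first $M\tau/8$ of these periods. This costs $M^2\tau^2/64$, which exceeds $\gamma T\tau=2\gamma M\nu\tau^2$ for large $Q$.

So $\bar\rho\ge\tau/2$. By (6), at most $256\gamma^2\le M/4$ copies have $\rho_j<\tau/4$.

*Most copies have few orders.* The plan has at most $\gamma T\tau/s=2\gamma M\nu$ setups. Hence at most $2\gamma M\nu/Q\le2MQ^{-2\eta}\le M/4$ copies have $Q$ or more nonzero entries.

At least $M/2$ copies avoid both exceptions. By Proposition 1, each of them has $\operatorname{viol}(z_j)\ge\tau/4$. There are at most $\lambda N'=\tau$ pairs $(e,r)$, so Cauchy–Schwarz gives $\sum_{e,r}\delta_{e,r}(z_j)^2\ge\tau/16$ for each such copy. Summing over these copies and comparing with (6), we get $M\tau/32\le16\lambda\gamma^2\tau^2$. Thus
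$$Q^3=M\le512\lambda\gamma^2\tau\le1024\,Q^{3-3\eta},$$
which is false for large $Q$. Consequently
$$\mathrm{OPT}>Q^{1-3\eta}\,T\tau. \tag{7}$$

The bounds (5) and (7) differ by the factor $\frac23Q^{1-3\eta}$. Since $T\le4Q^{4+3\eta}$, this exceeds $T^{1/4-\varepsilon}$ when $\eta$ is small and $Q$ is large. ∎

### 3.5. The capacitated and lost-sales cases

**Corollary 1.** *Theorem 1 also holds for the model with a constant order capacity. It holds as well, with or without that capacity, when demand may be lost at a constant unit penalty that is added to the holding cost of each scenario.*

**Proof.** Take capacity $\tau$ and penalty $T$. The plan giving (5) remains feasible, and a capacity cannot invalidate (7).

In the unsatisfiable case, consider a plan with lost sales and cost $C$. Let $x$ be its largest total loss over the scenarios, so $Tx\le C$. Adding $x$ units to the first order gives a plan that satisfies (2) and costs at most $2C+s$. By (7), $C\ge\gamma T\tau/4$. The gap therefore changes by a constant factor only. ∎

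## 4. An approximation algorithm for the stationary RULS problem

**Theorem 2.** *There is a randomized polynomial-time algorithm for (1)–(2) that always returns a feasible plan. With probability at least $1/2$, the plan costs*
$$O\big(\min\{K,\Delta\}^{1/4}\log^{3/2}(KT)\big)\cdot\mathrm{OPT}.$$

If $s\le1$, we solve the linear program obtained by ignoring setups and then pay for them. By Lemma 1, this costs at most $\mathrm{OPT}+sT\le3\,\mathrm{OPT}$. From now on, $s>1$.

### 4.1. A linear relaxation

For each candidate last order period $e\in\{1,\dots,T\}$, consider the following program in the variables $y,Z,U,G,w,H$:

$$\min\quad s\sum_iy_i+c\sum_iZ_i+H \tag{8}$$

$$0\le U_i^\omega\le Z_i\le Ty_i,\qquad y_i\le1,\qquad G_i^\omega=\ell_i^\omega Z_i/T\qquad\forall i,\omega \tag{9}$$

$$U^\omega(A_t^\omega)\ge t,\qquad T\sum_iG_i^\omega-\tfrac{T(T+1)}2\le H\qquad\forall t,\omega \tag{10}$$

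$$w_i^\omega\ge2\alpha U_i^\omega+2\beta G_i^\omega-(\alpha^2+\beta^2)y_i\qquad\forall i,\omega,\ \forall\alpha,\beta\in\{0,\dots,T\} \tag{11}$$

$$\sum_iw_i^\omega\le7H+3T\qquad\forall\omega \tag{12}$$

$$Z_i=0\quad\forall i>e,\qquad\sum_{i\le e-\Delta}Z_i\le T. \tag{13}$$

Constraints (10) express demand satisfaction and the holding cost. Constraints (11)–(12) limit the squares of the lot sizes. Constraints (13) bound the volume ordered before the last $\Delta$ order periods.

**Lemma 3.** *For some $e$, the value of (8)–(13) is at most OPT. Every feasible solution satisfies, with $0/0=0$,*
$$\sum_i\frac{(U_i^\omega)^2+(G_i^\omega)^2}{y_i}\le7H+5T\qquad\forall\omega.$$

**Proof.** Take an optimal plan $Z$, where we may assume $Z_i\le T$. Let $y$ be its setup vector, $H$ its worst-case holding cost and $e$ its last order period. The orders $i\le e-\Delta$ arrive by period $e$ in every scenario. If they totalled $T$ or more, order $e$ could be deleted at a saving. So (13) holds.

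Comparison with the plan that orders $T$ units in period 1 shows that $H\le T^2/2$. Take $U^\omega$ from Lemma 1, so that (9) and (10) hold. Since $G_i^\omega\le U_i^\omega+\ell_i^\omega(Z_i-U_i^\omega)/T$,
$$\sum_i(G_i^\omega)^2\le2(2H+T)+2H^2/T^2\le5H+2T.$$
Thus $w_i^\omega=(U_i^\omega)^2+(G_i^\omega)^2$ satisfies (11) and (12).

For the second claim, apply (11) with $\alpha=\lfloor U_i^\omega/y_i\rfloor$ and $\beta=\lfloor G_i^\omega/y_i\rfloor$. This gives $w_i^\omega\ge((U_i^\omega)^2+(G_i^\omega)^2)/y_i-2y_i$. Sum over $i$ and use (12). ∎

We solve all $T$ programs and keep the best solution. Let $V$ be its value plus $T\sqrt s$. By Lemmas 1 and 3,
$$T\sqrt s\le V\le3\,\mathrm{OPT},\qquad\sum_iy_i\le\frac Vs,\qquad\sum_i\frac{(U_i^\omega)^2+(G_i^\omega)^2}{y_i}\le7V\quad\forall\omega. \tag{14}$$

### 4.2. Rounding the relaxation

We use the Gram–Schmidt walk of Bansal et al. (2019, Theorem 1.4). Given vectors $v'_i$ of Euclidean norm at most one and numbers $x_i^0\in[-1,1]$, it samples signs $x_i\in\{-1,1\}$ in polynomial time such that, for all $u$,
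$$\mathbb E\exp\Big\langle u,\sum_i(x_i-x_i^0)v'_i\Big\rangle\le\exp(20\|u\|^2).$$

Suppose we are given probabilities $p_i$ and vectors $v_i$ with $\|v_i\|\le\rho$. Apply the walk to $v'_i=\frac12(v_i/\rho,\mathbf e_i)$ and $x^0_i=2p_i-1$, where $\mathbf e_i$ is the $i$-th unit vector. The variables $\xi_i=(1+x_i)/2\in\{0,1\}$ then satisfy, for all $u$ and $a$,
$$\mathbb E\exp\sum_i(\xi_i-p_i)\big(\langle u,v_i\rangle+a_i\big)\le\exp\big(20(\rho^2\|u\|^2+\|a\|^2)\big). \tag{15}$$
Taking $u=0$ and letting $a$ tend to zero shows that $\mathbb E\xi_i=p_i$.

**Proof of Theorem 2.** Put $\kappa=\min\{K,\Delta\}^{1/4}$ and $R=\kappa\sqrt s$. Replacing roots by rational approximations affects only the constants below.

We will choose probabilities $p_i$, apply (15) on $\mathcal N=\{i:0<p_i<1\}$, and set $\xi_i=p_i$ elsewhere. The rounded orders are $Z'_i=\xi_iZ_i/p_i$, with $Z'_i=0$ if $p_i=0$.

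We monitor the vectors $G^\omega$. For each $(\omega,t)$ we also monitor a vector $f^{\omega,t}$, supported on $A_t^\omega$, with $0\le f^{\omega,t}\le Z$ and total at least $t$. All monitored vectors will vanish where $p_i=0$. We arrange two properties:

- (i) $\sum_ip_i\le3\kappa V/s$.
- (ii) For each monitored $f$, there are $u$ and $a$ with $f_i/p_i=\langle u,v_i\rangle+a_i$ on $\mathcal N$ and $\rho\|u\|+\|a\|=O(R\log T)$.

Both cases below use the dyadic intervals of $\{1,\dots,T\}$. Each period lies in $O(\log T)$ of them, and each initial segment is a disjoint union of $O(\log T)$ of them.

**1. The case $K\le\Delta$.** Let $f^{\omega,t}$ be the restriction of $U^\omega$ to $A_t^\omega$. Put
$$r_i=\Big(\sum_\omega\big((U_i^\omega)^2+(G_i^\omega)^2\big)\Big)^{1/2},\qquad p_i=\min\{1,r_i/R\}.$$
By Cauchy–Schwarz and (14), $\sum_ir_i\le\sqrt{V/s}\,\sqrt{7KV}$. Since $K=\kappa^4$, this gives (i).

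The vector $v_i$ has one coordinate for each scenario $\omega$ and dyadic interval. It equals $U_i^\omega/p_i$ if $i+L_i^\omega$ lies in the interval, and zero otherwise. For each $\omega$ there is one further coordinate, equal to $G_i^\omega/p_i$. We can take $\rho=O(R\sqrt{\log T})$.

For each monitored $f$, the number $f_i/p_i$ is a sum of $O(\log T)$ coordinates of $v_i$, and these coordinates do not depend on $i$. So (ii) holds with $a=0$ and $\|u\|=O(\sqrt{\log T})$.

**2. The case $\Delta<K$.** Call an order *early* if $i\le e-\Delta$, and *final* if $e-\Delta<i\le e$. On $A_t^\omega$, let $f^{\omega,t}_i$ be $Z_i$ for early orders and $U_i^\omega$ for all others. With $\theta=\sqrt s/\kappa$, put
$$p_i=\begin{cases}\min\{1,Z_i/\theta\}&\text{if $i$ is early},\\ \min\{1,\kappa(y_i+V/(s\Delta))\}&\text{if $i$ is final},\\0&\text{if }i>e.\end{cases}$$
By (13) and (14), the early probabilities sum to at most $T/\theta\le\kappa V/s$, and the final ones to at most $2\kappa V/s$. This gives (i).

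For a final $i\in\mathcal N$, take $v_i=0$ and $a_i=f_i/p_i$. Here $p_i^2\ge\kappa^2y_iV/(s\Delta)$. By (14), these entries contribute at most $7s\Delta/\kappa^2=7R^2$ to $\|a\|^2$, for every monitored $f$.

For an early $i\in\mathcal N$, we have $Z_i/p_i=\theta$. Let $v_i$ be $\theta$ times the indicator vector of the dyadic intervals containing $i$. We can take $\rho=O(\theta\sqrt{\log T})$, and $\theta\le R$.

The set $A_t^\omega$ consists of all $i\le t-\Delta$ and at most $\Delta$ other orders. For $f^{\omega,t}$, let $u$ indicate a dyadic decomposition of this initial segment. Put $a_i=\theta$ for the other early orders in $A_t^\omega\cap\mathcal N$, and $a_i=0$ for the remaining early orders. These entries contribute at most $\Delta\theta^2=R^2$ to $\|a\|^2$, so (ii) holds for $f^{\omega,t}$.

On early orders, $G^\omega$ is the average of $f^{\omega,t}$ over $t$. Averaging the representations of the early parts gives (ii) for $G^\omega$.

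**The cost.** There are $K(T+1)$ monitored vectors. By (15), (ii), the Chernoff bound and a union bound, with probability at least $0.9$ all of them satisfy
$$\Big|\sum_{i\in\mathcal N}(\xi_i-p_i)f_i/p_i\Big|\le W,\qquad\text{where } W=O\big(R\log^{3/2}(KT)\big). \tag{16}$$

Add to $Z'_1$ the least quantity that makes the plan feasible. This quantity is always at most $T$. Under (16) it is at most $W$, because the bound for $f^{\omega,t}$ gives $Z'(A_t^\omega)\ge t-W$. The bound for $G^\omega$ and (10) then show that the holding cost is at most $H+2TW$ in every scenario.

By Markov's inequality, each of the bounds $s\sum_i\xi_i\le30\kappa V$ and $c\sum_iZ'_i\le10V$ holds, before the addition, with probability at least $0.9$. So with probability at least $0.7$, the final plan costs at most
$$30\kappa V+s+10V+cT+H+2TW.$$
We have $s+cT\le\mathrm{OPT}$, $H\le V$ and $TR\le\kappa V$. By (14), the cost is $O(\kappa\log^{3/2}(KT))\cdot\mathrm{OPT}$. ∎

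## 5. Conclusion

The instances of Theorem 1 have $K,\Delta\le T$. A randomized polynomial-time algorithm that replaced the exponent $1/4$ of Theorem 2 by a smaller constant, even with more logarithmic factors, would separate (5) from (7) and give NP = RP. Under the assumption NP ≠ RP, the approximation exponent of RULS with constant demand and costs is therefore $1/4$.

The lower bound uses order crossover and a growing number of scenarios. The algorithm is proved only for the uncapacitated model without lost sales. We have not determined whether its logarithmic factors are necessary.
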